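# Assumption-Free Stepsizes and the Optimal Average Gradient Rate for the Dimension-Reduced Adaptive Gradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The Dimension-Reduced Adaptive Gradient method (DRAG) is known to bring the average squared gradient norm below $\epsilon^2$ in $\mathcal O(\epsilon^{-4})$ iterations. That result assumes bounds on the stepsizes returned by the trust-region subproblem and needs a momentum parameter that tends to one. We remove both requirements. For all fixed $\beta_1,\beta_2\in[0,1)$, smoothness and bounded variance give the dimension-free complexity $(2+o(1))L\Delta\sigma^2\epsilon^{-4}$. This holds outside an event of vanishing probability for the original method, and with no exceptional event when the model Hessian is capped at a level that tends to infinity. We then determine the optimal complexity for the same criterion when the curvature lies in $[-\mu,L]$. It is $\Theta(\sqrt{L\mu}\,\Delta\sigma^2\epsilon^{-4})$ as $\epsilon\to0$. DRAG with an outer momentum step attains it, and the lower bound covers all randomized algorithms. Constant-stepsize SGD needs $(2-o(1))L\Delta\sigma^2\epsilon^{-4}$ samples even on convex functions.

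## 1 Introduction

SGD uses one stepsize for all coordinates, while Adam (Kingma & Ba, 2014) uses one for each coordinate. DRAG (Anonymous) lies between them. It selects stepsizes for a gradient direction and a momentum direction by minimizing a quadratic model over a two-dimensional trust region.

The main theorem of that work bounds

$$\mathcal G_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2,\tag{1}$$

where $x_0,\dots,x_{T-1}$ are all the points at which a gradient is sampled. It gives $\mathcal G_T\le\epsilon^2$ for $T=\mathcal O(\epsilon^{-4})$, under two restrictions. First, the computed stepsizes must satisfy $0<\alpha\le\alpha_{1t}\le\eta G$ and $|\alpha_{2t}|\le\eta G$ throughout the run. The upper bounds are justified through bounded stochastic gradients, and the lower bound only empirically. Second, $1-\beta_1$ must be $\mathcal O(\epsilon^2)$, whereas the experiments use $\beta_1=0.9$.

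The exponent $4$ is optimal (Arjevani et al., 2022), but this does not settle the dependence on curvature. The bounds on (1) that we know of have complexity proportional to the smoothness constant $L$, even if the negative curvature $\mu$ is far smaller. Our contributions are as follows:

- We prove convergence of DRAG without stepsize hypotheses or bounded gradients, for every fixed pair of momentum parameters. The leading constant equals the exact worst-case constant of constant-stepsize SGD.
- We add an outer two-direction update that lowers the complexity for (1) to $\mathcal O(\sqrt{L\mu}\,\Delta\sigma^2\epsilon^{-4})$. This gains a factor of order $\sqrt{L/\mu}$ over SGD.
- We prove a matching lower bound for every randomized algorithm and every $0<\mu\le L$.

## 2 Related Work

Ghadimi & Lan (2013) bound (1) for SGD, with leading complexity $2L\Delta\sigma^2\epsilon^{-4}$. Drori & Shamir (2020) show that their analysis is tight up to a constant. Guo et al. (2021) obtain the same order for Adam-type methods with bounded effective stepsizes. ADOPT (Taniguchi et al., 2024) allows any $\beta_2$ but assumes a bounded second moment of the stochastic gradient. Recent analyses of unmodified Adam take $\beta_2$ close to one (Zhang et al., 2026; Jin et al., 2026). Curtis & Shi (2022) analyze a fully stochastic trust-region method with bounded Hessian estimates.

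Small negative curvature is known to help when only one output point is judged. The leading stochastic term can then be reduced to $\mu\Delta\sigma^2\epsilon^{-4}$, up to logarithms (Allen-Zhu, 2018; see also Davis & Drusvyatskiy, 2019). With exact gradients, $\tilde{\mathcal O}(\sqrt{L\mu}\,\Delta\epsilon^{-2})$ queries suffice (Carmon et al., 2018). Criterion (1) charges for every query, as does the local regret of Hazan et al. (2017). Our lower bound shows that the rate proportional to $\mu$ cannot hold for it.

Our outer update is a form of quasi-hyperbolic momentum (Ma & Yarats, 2019). It acts on the displacement of an inner optimizer, as in SlowMo (Wang et al., 2020). Its analysis uses the Moreau envelope as a potential, following Davis & Drusvyatskiy (2019), and evaluates it at an extrapolated point, following Mai & Johansson (2020). Our hard function is a variant of the chain of Carmon et al. (2021). Bernoulli masking and random rotation come from Arjevani et al. (2022). The additional idea in the lower bound is to let the masking probability depend on the query, so that each discovered coordinate costs order $\sigma^2$ in cumulative squared gradient norm.

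## 3 Method

We consider $\min_{x\in\mathbb R^n}f(x)$, with access to a stochastic gradient $g_t$ at each query $x_t$.

### 3.1 Details of the algorithm

Algorithm 1 with $\Lambda=\infty$ is DRAG. Weight decay is zero, as in the original analysis, and both bias corrections are retained. We call the choice $\Lambda=\eta^{-3/4}$ *capped DRAG*.

**Algorithm 1** (DRAG). Input: $x_0$, $\eta>0$, $\beta_1,\beta_2\in[0,1)$, $\nu\ge0$, $\Lambda$. Set $v_0=u_0=d_0=0$. For $t=1,2,\dots$:

1. $v_t=\beta_1v_{t-1}+(1-\beta_1)g_{t-1}$ and $\hat v_t=v_t/(1-\beta_1^t)$.
2. $u_t=\beta_2u_{t-1}+(1-\beta_2)g_{t-1}^2$ and $\hat u_t=u_t/(1-\beta_2^t)$.
3. $H_t=\operatorname{diag}(\min\{\sqrt{\hat u_t}+\nu,\Lambda\})$.
4. Let $d_t$ minimize $\langle\hat v_t,p\rangle+\frac12\langle p,H_tp\rangle$ over $p\in\operatorname{span}\{\hat v_t,d_{t-1}\}$ with $\|p\|\le\eta\|\hat v_t\|$.
5. $x_t=x_{t-1}+d_t$.

For a learning rate $\eta$, put

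$$m=\lceil\eta^{-3/4}\rceil,\qquad\tau=\eta m.$$

Define $m',\tau'$ from $\eta'$ in the same way. Let $\mathrm{Block}(y,\eta)$ be the total displacement in $m$ steps of capped DRAG, freshly initialized at $y$.

**Algorithm 2** (DRAG with outer momentum). Input: $x_0$, a budget $T$, and the constants of Assumption 1 below. Put $R=\sqrt{L/\mu}$. If $R<20$, run capped DRAG as in Theorem 1. Otherwise:

1. Set $T_1=10T/R$, $\eta=\sqrt{\Delta/(L\sigma^2T_1)}$, $\gamma=\tau\sqrt{L\mu}$, $J=\lceil T_1/m\rceil$ and $\eta'=T^{-3/4}$.
2. Draw $K$ uniformly from $\{0,\dots,J-1\}$. Set $y=x_0$ and $w=0$.
3. Repeat $K$ times: compute $\delta=\mathrm{Block}(y,\eta)$ and update
$$(y,w)\leftarrow\big(y+\delta+\gamma w,\ (1-\gamma)w+R\delta\big).$$
4. Fix $z=y+w$ and reset $y=z$. Until $T$ gradients have been sampled in total, repeat
$$y\leftarrow y+\mathrm{Block}(y,\eta')-2\mu\tau'(y-z).$$

Every query in every block counts in (1).

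### 3.2 Benefits of the algorithm

This subsection is informal and is not used in the proofs.

**Automatic stepsize control.** The subproblem returns $-\eta\hat v_t$ multiplied by a contraction that is close to the identity unless $H_t$ is large. Large samples can distort a step but cannot lengthen it. This property replaces the hypotheses on $\alpha_{1t}$ and $\alpha_{2t}$.

**Separate scales for progress and noise.** In step 3, the point $y+w$ moves with effective learning rate about $R\eta$. The queries stay near $y$, whose noise level is governed by $\eta$. Step 4 lowers the learning rate and applies decay towards $z$, which keeps the remaining queries near a point with a small gradient.

## 4 Convergence analysis in non-convex stochastic optimization

**Definition 1.** A differentiable $f$ is *$L$-smooth* if $\nabla f$ is $L$-Lipschitz. It is *$\mu$-weakly convex* if $f+\frac\mu2\|\cdot\|^2$ is convex.

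**Assumption 1.** For constants $0<\mu\le L$ and $\Delta,\sigma>0$:

- $f$ is $L$-smooth and $\mu$-weakly convex, and $f(x_0)-\inf f\le\Delta$.
- Conditionally on the past, $\xi_t=g_t-\nabla f(x_t)$ has mean zero and $\mathbb E\|\xi_t\|^2\le\sigma^2$.

Every $L$-smooth function is $L$-weakly convex, so $\mu=L$ is the setting of the original theorem. Below, $T_0$ and all implied constants depend only on $L,\mu,\Delta,\sigma,\beta_1,\beta_2,\nu$. They do not depend on $f$, the oracle or the dimension.

**Theorem 1.** *Suppose Assumption 1 holds. Fix $\beta_1,\beta_2\in[0,1)$ and $\nu\ge0$, and let $\eta=\sqrt{2\Delta/(L\sigma^2T)}$. For $T\ge T_0$, capped DRAG satisfies*

$$\mathcal G_T\le\big(1+\mathcal O(T^{-1/16})\big)\,\sigma\sqrt{\frac{2L\Delta}{T}}.$$

*For uncapped DRAG, the same bound holds for $\mathbb E\big[\mathbf 1_\Omega\frac1T\sum_{t<T}\|\nabla f(x_t)\|^2\big]$, where $\Omega$ is an event with $\mathbb P(\Omega^c)=\mathcal O(T^{-3/4})$.*

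**Remark 1.** The proof is in Appendix C. The complexity is $(2+o(1))L\Delta\sigma^2\epsilon^{-4}$, and no relation between $\beta_1$ and $\beta_2$ is needed. The original theorem also bounds the average of $\mathbb E\|v_t\|^2$. We make no such claim, because for fixed $\beta_1$ the noise in $v_t$ does not vanish.

**Theorem 2.** *Suppose Assumption 1 holds. Fix $\beta_1,\beta_2\in[0,1)$ and $\nu\ge0$. For $T\ge T_0$, Algorithm 2 satisfies*

$$\mathcal G_T\le8\,\sigma\,(L\mu)^{1/4}\sqrt{\frac\Delta T}.$$

**Remark 2.** The proof is in Appendix D. For small $\epsilon$, a budget of $\lceil64\sqrt{L\mu}\,\Delta\sigma^2\epsilon^{-4}\rceil$ samples gives $\mathcal G_T\le\epsilon^2$, with no logarithmic factor and no exceptional event.

**Theorem 3.** *Let $0<\mu\le L$, $\Delta,\sigma>0$ and $T\ge1$.*

*(i) In sufficiently large dimension, every randomized algorithm using stochastic gradients has an instance satisfying Assumption 1 on which*

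$$\mathcal G_T\ge c\,\min\Big\{\sigma(L\mu)^{1/4}\sqrt{\Delta/T},\ (\mu/L)^{3/2}L\Delta\Big\},$$

*where $c>0$ is a numerical constant.*

*(ii) Suppose $T\le2L\Delta\sigma^2\epsilon^{-4}-\sigma^2\epsilon^{-2}$. For every constant stepsize $\eta>0$, there is a convex instance in $\mathbb R^3$ satisfying Assumption 1 on which SGD surely has $\|\nabla f(x_t)\|\ge\epsilon$ for all $t<T$.*

**Remark 3.** The proof is in Appendix E. Theorems 2 and 3(i) identify the minimax complexity for (1) as $\Theta(\sqrt{L\mu}\,\Delta\sigma^2\epsilon^{-4})$ when $\epsilon\to0$, with numerical constants on both sides. Part (ii) shows that no analysis of constant-stepsize SGD can improve on the constant in Theorem 1 or benefit from small $\mu$.

## 5 Conclusion

DRAG needs no assumptions on its computed stepsizes and works with any fixed momentum parameters. With outer momentum, it attains the optimal average squared gradient norm for every ratio of negative to positive curvature. The upper bounds use known problem constants, and we have not optimized $T_0$. This work is theoretical and reports no experiments.

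## A The trust-region subproblem

**Lemma 1.** *Each step has the form $d_t=-\eta S_t\hat v_t$, for a matrix with $\|S_t\|\le1$ and $\|S_t-I\|\le2\eta\|H_t\|$.*

*Proof.* Write $v=\hat v_t$, $H=H_t$ and $q=-d_t/\eta$, so that $\|q\|\le\|v\|$. If $v=0$, take $S_t=I$. Otherwise we claim that $\|q-v\|\le2\eta\|H\|\|v\|$.

This is immediate if $\eta\|H\|\ge1$. If $\eta\|H\|<1$, let $\Pi$ be the orthogonal projection onto the search subspace. The KKT condition is $r:=v+\Pi Hd_t=-\lambda d_t$ with $\lambda\ge0$. Since $\|r-v\|\le\eta\|H\|\|v\|<\|v\|$, we have $r\neq0$. Hence $\lambda>0$, the constraint is active, and $q=\|v\|r/\|r\|$. Thus $\|q-v\|\le\big|\|v\|-\|r\|\big|+\|r-v\|\le2\|r-v\|$, which proves the claim.

If $q$ is parallel to $v$, take $S_t$ scalar. Otherwise identify $\operatorname{span}\{v,q\}$ isometrically with $\mathbb C$. Let $S_t$ multiply by $q/v$ on this plane and be the identity on its orthogonal complement. ∎

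## B How a block of DRAG steps behaves

Throughout Appendices B–D, $C$ denotes a constant with the dependence stated in Section 4. Put $\omega=\max\{\beta_1,\sqrt{\beta_2}\}<1$ and $s_t=\sum_{r<t}\omega^{t-1-r}\|g_r\|$. Then

$$\|\hat v_t\|\le s_t,\qquad\|H_t\|\le\nu+s_t.$$

All iterates have finite second moments, by induction from $\|d_t\|\le\eta s_t$ and smoothness.

**Lemma 2.** *Let $\eta$ be sufficiently small, and condition on the history before $g_{t_0}$ is drawn. Write*

$$a=\nabla f(x_{t_0}),\quad s=s_{t_0},\quad\delta=x_{t_0+m}-x_{t_0},\quad\Gamma^2=\|a\|^2+\eta(1+s^2).$$

*If DRAG is capped, or if $\|a\|\le\eta^{-3/4}$, then*

$$\|\mathbb E\delta+\tau a\|\le C\tau^{3/2}\Gamma,\qquad\mathbb E\|\delta\|^2\le\tau\eta\sigma^2+C\tau^{3/2}\Gamma^2,\tag{2}$$

$$\mathbb E\|\nabla f(x_{t_0+k})\|^2\le\|a\|^2+C\sqrt\tau\,\Gamma^2\quad(0\le k\le m),\tag{3}$$

$$\mathbb Es_{t_0+m}^2\le\tfrac12s^2+C(1+\|a\|^2).\tag{4}$$

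*Proof.* Count indices from $t_0$. We use $\eta^{1/4}\le\tau\le2\eta^{1/4}$ and $\eta s\le\sqrt\eta\,\Gamma\le\tau^2\Gamma$ repeatedly.

*Step 1: representation.* We have $\hat v_j=\sum_{0\le i<j}c_{ji}g_i+o_j$, where $\|o_j\|\le\omega^js$ and

$$c_{ji}=\frac{(1-\beta_1)\beta_1^{j-1-i}}{1-\beta_1^{t_0+j}}.$$

Fix $k\le m$. Put $M_i=\sum_{j=i+1}^kc_{ji}S_j$ and $W_i=\sum_{j=i+1}^kc_{ji}$. By Lemma 1,

$$x_k-x_0=-\eta\sum_{i<k}M_ig_i+o,\qquad\|o\|\le C\eta s,\qquad\|M_i\|\le W_i.\tag{5}$$

The $W_i$ are deterministic and lie between $1-\beta_1^{k-i}$ and $1/(1-\beta_1^{i+1})$. Therefore $W_i\le C$, $\sum_i|W_i-1|\le C$ and $\sum_iW_i^2\le m+C$.

*Step 2: pathwise bounds.* Let $N=\sum_{i<m}\|g_i\|$. The path length of the block is at most $C\eta(s+N)$, so

$$\|g_i\|\le\|\xi_i\|+\|a\|+C\eta(s+N).$$

Summing, with $C\tau\le\frac12$, gives $N\le2\sum_l\|\xi_l\|+2m\|a\|+s$. Hence

$$\|g_i\|\le\|\xi_i\|+C\Big(\|a\|+\eta s+\frac1m\sum_{l<m}\|\xi_l\|\Big).$$

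It follows that $s_j\le C(\|a\|+(\omega^j+\eta)s+Z_j')$, where $Z_j'$ is a convex combination of $\|\xi_0\|,\dots,\|\xi_{m-1}\|$ with deterministic weights. Taking $j=m$ proves (4). By Lemma 1, we also get

$$\|M_i-W_iI\|\le C\eta(\zeta_i+Z_i),\qquad\zeta_i=1+\|a\|+(\omega^i+\eta)s,\tag{6}$$

where $Z_i$ is another such combination. Note that $\sum_i\zeta_i\le CB$, with $B=m(1+\|a\|)+s$.

*Step 3: second moment.* If $i\ne r$, then $\mathbb E[\|\xi_l\|\|\xi_i\|\|\xi_r\|]\le\sigma^3$ for every $l$. Indeed, no index occurs three times, so successive conditioning uses only first and second moments.

Expand $\|\sum_iM_i\xi_i\|^2$. Bound the diagonal terms using $\|M_i\|\le W_i$. Each off-diagonal term differs from the mean-zero variable $W_iW_r\langle\xi_i,\xi_r\rangle$ by at most

$$C\big(\|M_i-W_iI\|+\|M_r-W_rI\|\big)\|\xi_i\|\|\xi_r\|.$$

Thus (6) gives

$$\eta^2\,\mathbb E\Big\|\sum_{i<k}M_i\xi_i\Big\|^2\le\eta^2\sigma^2(m+C)+C\eta^3mB\le\tau\eta\sigma^2+C\tau^2\Gamma^2.\tag{7}$$

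Let $D=\max_{k\le m}(\mathbb E\|x_k-x_0\|^2)^{1/2}$. The rest of (5), namely $-\eta\sum_iM_i\nabla f(x_i)+o$, has root mean square at most $C\tau(\Gamma+D)$. So $D\le C\sqrt\tau\,\Gamma+C\tau(\Gamma+D)$, and hence $D\le C\sqrt\tau\,\Gamma$. Smoothness now gives (3). The rest of (5) has root mean square at most $C\tau\Gamma$, which together with (7) proves the second part of (2).

*Step 4: first moment.* Take $k=m$. Then

$$\begin{aligned}\delta+\tau a+\eta\sum_iW_i\xi_i={}&-\eta\sum_i(M_i-W_iI)\xi_i-\eta\sum_i(M_i-W_iI)a\\&-\eta\sum_i(W_i-1)a-\eta\sum_iM_i(\nabla f(x_i)-a)+o.\end{aligned}$$

The sum on the left has mean zero. We bound the expected norms on the right.

- The first term is at most $C\eta^2B\le C\tau^2\Gamma$, by (6).
- For capped DRAG, Lemma 1 gives $\|M_i-W_iI\|\le C\tau$, so the second term is at most $C\tau^2\|a\|$. In the other case $\eta\|a\|\le\tau$, and (6) bounds it by $C\eta^2B\|a\|\le C\tau^2\Gamma$.
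- The last three terms are at most $C\eta\|a\|$, $C\tau D$ and $C\eta s$.

Each bound is at most $C\tau^{3/2}\Gamma$. ∎

## C Proof of Theorem 1

*Proof.* Let $J=\lceil T/m\rceil$, continuing the run to time $mJ$ for the analysis. Let $a_k,\Gamma_k$ be the quantities of Lemma 2 at $t_0=km$. For capped DRAG put $K=J$. Otherwise let $K$ be the first $k<J$ with $\|a_k\|>\eta^{-3/4}$, and $K=J$ if there is none. The event $\{k<K\}$ is determined at the start of block $k$, and Lemma 2 applies on it.

Set $X=\mathbb E\sum_{k<K}\|a_k\|^2$. Summing (4) with $s_0=0$ gives $\mathbb E\sum_{k<K}s_{km}^2\le C(J+X)$. Hence

$$\mathbb E\sum_{k<K}\Gamma_k^2\le C(X+\eta J).$$

By smoothness and (2), the conditional expected change of $f$ over block $k<K$ is at most

$$-\tau\|a_k\|^2+\tfrac12L\tau\eta\sigma^2+C\tau^{3/2}\Gamma_k^2.$$

Our choice of $\eta$ gives $\frac12L\tau\eta\sigma^2J=\Delta mJ/T\le\Delta(1+m/T)$. Summation therefore yields

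$$\mathbb E[f(x_{Km})-\inf f]+\tau(1-C\sqrt\tau)X\le2\Delta(1+C\sqrt\tau).\tag{8}$$

By (3) and (8),

$$\mathbb E\sum_{t<Km}\|\nabla f(x_t)\|^2\le mX+C\sqrt\tau\,m(X+\eta J)\le(1+C\sqrt\tau)\frac{2\Delta}\eta.$$

Here $2\Delta/\eta=\sigma\sqrt{2L\Delta T}$ and $\sqrt\tau=\mathcal O(T^{-1/16})$. This proves the bound with $\Omega=\{K=J\}$, which always occurs for capped DRAG.

On $\Omega^c$, smoothness gives $f(x_{Km})-\inf f\ge\|a_K\|^2/(2L)\ge\eta^{-3/2}/(2L)$. Markov's inequality and (8) give $\mathbb P(\Omega^c)\le C\eta^{3/2}=\mathcal O(T^{-3/4})$. ∎

## D Proof of Theorem 2

Normalize $\inf f=0$ and define the Moreau envelope

$$V(z)=\min_x\{f(x)+\mu\|x-z\|^2\}.$$

Its unique minimizer $\bar z$ satisfies $b:=\nabla f(\bar z)=2\mu(z-\bar z)$. Clearly $0\le V\le f$. Using $\bar z$ as a competitor gives

$$V(z+h)\le V(z)+\langle b,h\rangle+\mu\|h\|^2.\tag{9}$$

**Lemma 3.** *If $z=y+w$ and $a=\nabla f(y)$, then*

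$$\langle a,b\rangle\ge2\mu\langle a,w\rangle+\tfrac12\|b\|^2-2\mu^2\|w\|^2.$$

*Proof.* Weak convexity gives $\langle a-b,y-\bar z\rangle\ge-\mu\|y-\bar z\|^2$. Substitute $y-\bar z=b/(2\mu)-w$ and multiply by $2\mu$. ∎

*Proof of Theorem 2.* Put $\varrho=\sigma(L\mu)^{1/4}\sqrt{\Delta/T}$. If $R<20$, Theorem 1 gives $\mathcal G_T\le(\sqrt{40}+o(1))\varrho$. Assume now that $R\ge20$. Step 3 of Algorithm 2 then uses at most $T_1\le T/2$ samples. Every block is freshly initialized, so Lemma 2 applies with $\Gamma^2=\|a\|^2+\eta$, or with $\eta'$ in place of $\eta$.

*The momentum phase.* For the analysis, run all $J$ blocks, independently of $K$. Write $z=y+w$, so that one update sends $z$ to $z+(R+1)\delta$. Define

$$\Phi=5f(y)+\frac{3\mu}2\|w\|^2+\frac R{R+1}V(z).$$

Then $\Phi\ge0$, and initially $\Phi\le6\Delta$. Smoothness and (9) bound the change of $\Phi$ in one update by

$$\begin{aligned}&5\langle a,\delta+\gamma w\rangle+3\mu\langle w,R\delta-\gamma w\rangle+R\langle b,\delta\rangle\\&\quad+\frac{5L}2\|\delta+\gamma w\|^2+\frac{3\mu}2\|R\delta-\gamma w\|^2+\mu R(R+1)\|\delta\|^2.\end{aligned}$$

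Since $\mu R^2=L$, the total coefficient of $\|\delta\|^2$ is at most $6L$. Use (2) and $\gamma=\mu R\tau$. The conditional expected change is at most

$$-5\tau\|a\|^2+2\gamma\langle a,w\rangle-3\mu\gamma\|w\|^2-R\tau\langle a,b\rangle+6L\tau\eta\sigma^2+E,$$

where $E=C\tau^{3/2}(\|a\|^2+\|b\|^2+\|w\|^2+\eta)$. By Lemma 3, this is at most

$$-\tau\Big(5\|a\|^2+\frac R2\|b\|^2+\mu^2R\|w\|^2\Big)+6L\tau\eta\sigma^2+E.$$

As $T\to\infty$, the error $E$ changes each coefficient by a factor $1+o(1)$. Let $A$ and $Q$ be the averages of $\mathbb E\|a\|^2$ and $\mathbb E\|b\|^2$ over the $J$ blocks. Summing and using $\tau J\ge\eta T_1$ gives

$$5A+\frac R2Q\le(1+o(1))\Big(\frac{6\Delta}{\eta T_1}+6L\eta\sigma^2\Big)=\Big(\frac{12}{\sqrt{10}}+o(1)\Big)R\varrho.\tag{10}$$

In particular $A,Q=\mathcal O(T^{-1/2})$. By (3) and $mJ/T\to10/R$, this phase contributes at most $10A/R+o(T^{-1/2})$ to $\mathcal G_T$. Since $K$ is uniform, the point $z$ fixed in step 4 has $\mathbb E\|b\|^2=Q$.

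*The decay phase.* Condition on $z$. The function $\varphi=f+\mu\|\cdot-z\|^2$ is $\mu$-strongly convex and $3L$-smooth, with minimizer $\bar z$. Thus $\varphi(z)-\varphi(\bar z)\le C\|b\|^2$. At the start $y$ of a block, put $q=\nabla\varphi(y)$ and $a=\nabla f(y)$. Then

$$\|a-b\|\le L\|y-\bar z\|\le(L/\mu)\|q\|.\tag{11}$$

The increment of $y$ is $\delta-\tau'(q-a)$. By (2) and (11), for large $T$ the conditional expected change of $\varphi$ is at most

$$-\frac{\tau'}2\|q\|^2+C\tau'\big(\eta'+\sqrt{\tau'}\,\|b\|^2\big).$$

Sum over $\lceil T/m'\rceil$ blocks, which cover the whole phase, and take total expectations. The block average of $\mathbb E\|q\|^2$ is at most

$$C\Big(\frac Q{\eta'T}+\sqrt{\tau'}\,Q+\eta'\Big)=o(T^{-1/2}).$$

By (11) and Minkowski's inequality, the block average of $\mathbb E\|a\|^2$ is at most $Q+o(T^{-1/2})$. By (3) and $m'/T\to0$, this phase contributes at most $Q+o(T^{-1/2})$ to $\mathcal G_T$.

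Adding the two contributions and using (10),

$$\mathcal G_T\le\frac2R\Big(5A+\frac R2Q\Big)+o(T^{-1/2})\le\Big(\frac{24}{\sqrt{10}}+o(1)\Big)\varrho.$$

Since $24/\sqrt{10}<8$, the theorem follows. ∎

## E Proof of Theorem 3

Let $\kappa=\mu/L$ and define

$$\psi(t)=\min\{4|t|,\,1,\,4(1-t)_+\},\qquad\Upsilon(t)=\int_t^\infty\psi(r)\,dr.$$

The function $\psi$ is $4$-Lipschitz, vanishes at $0$, and equals $1$ on $(-\infty,-\frac14]\cup[\frac14,\frac34]$. For $y\in\mathbb R^N$, with the convention $y_0=1$, put

$$F(y)=\frac12\sum_{i=1}^N(y_{i-1}-y_i)^2+\kappa\sum_{i=1}^N\Upsilon(y_i).$$

**Lemma 4.** *If $y_N=0$, then $\|\nabla F(y)\|>\kappa^{3/4}/50$.*

*Proof.* Suppose $e=\|\nabla F(y)\|\le\kappa^{3/4}/50$. Put $h_i=y_{i-1}-y_i$ and $h_{N+1}=0$. Then $h_i=h_{i+1}-\partial_iF-\kappa\psi(y_i)$.

Suppose exactly $k$ indices $l\in[i,j)$ have $\psi(y_l)<1$. Apply Cauchy–Schwarz to those indices, and $|\partial_lF|\le\kappa/2+(\partial_lF)^2/(2\kappa)$ to the others. This gives

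$$h_i\le h_j+e\sqrt k+\frac{e^2}{2\kappa}-\frac\kappa2(j-i-k).\tag{12}$$

Let $i_0\le N$ be the largest index with $y_{i_0-1}>\frac34$. Then $h_{i_0}>0$, and $y_l\le\frac34$ for $l\ge i_0$. Let $D=\max_{l\ge i_0}h_l$ be attained at $i$, and let $j>i$ be the first index with $h_j\le D/2$.

The values $y_i,\dots,y_{j-1}$ decrease by more than $D/2$ at each step. So at most $1+1/D$ of them lie in $(-\frac14,\frac14)$. If $D\ge\sqrt\kappa/8$, then $1+1/D\le9/\sqrt\kappa$, and (12) gives

$$\frac{\sqrt\kappa}{16}\le\frac D2\le\Big(\frac3{50}+\frac1{5000}\Big)\sqrt\kappa,$$

which is false. Hence $D<\sqrt\kappa/8$.

Now let $j\ge i_0$ be the first index with $y_j<\frac14$. Then $(j-i_0+1)D>\frac12$, so $j-i_0\ge3/\sqrt\kappa$. On $[i_0,j)$ we have $k=0$. So (12) gives $h_{i_0}\le(\frac18+\frac1{5000}-\frac32)\sqrt\kappa<0$, a contradiction. ∎

*Proof of Theorem 3(i).* We take the initial point to be $0$.

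*Step 1: a robust chain.* For a small $\theta\in(0,1)$, let $[t]=\operatorname{sign}(t)(|t|-2\theta)_+$. For $U\in\mathbb R^{n\times N}$ with orthonormal columns $U_j$, define

$$F_\theta(y)=\frac12\sum_i[y_{i-1}-y_i]^2+\kappa\sum_i\Upsilon([y_i]),\qquad\Psi(x)=F_\theta(U^\top x)+\frac\theta2\|x\|^2.$$

The derivatives of $\frac12[t]^2$ and $\Upsilon([t])$ are $[t]$ and $-\psi([t])$. Thus $F$ and $F_\theta$ are $8$-smooth, and $\|\nabla F_\theta-\nabla F\|\le12\theta\sqrt N$. The function $\Psi$ is nonnegative, $9$-smooth and $4\kappa$-weakly convex, with $\Psi(0)\le\frac12+\kappa N$.

Write $y=U^\top x$ and $e_0=\kappa^{3/4}/200$. For $\theta$ small enough in terms of $N$ and $\kappa$,

$$|y_N|\le\theta\quad\Longrightarrow\quad\|\nabla\Psi(x)\|\ge e_0.\tag{13}$$

If $\theta\|x\|\le\kappa^{3/4}/150$, this follows from Lemma 4. For larger $x$, we use $\langle\nabla F_\theta(y),y\rangle\ge-\frac12-3N$, which follows from convexity of the first sum and $t\psi([t])\le3$. It gives, for any $y_N$,

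$$\|\nabla\Psi(x)\|\ge\theta\|x\|-\frac{1/2+3N}{\|x\|}\ge\tfrac34\theta\|x\|\ge e_0.$$

The same estimate provides a radius $B$, independent of $n$ and $U$, such that $\|x\|>B$ implies $\|\nabla\Psi(x)\|^2\ge Te_0^2$.

*Step 2: the oracle.* Fix a noise level $\bar\sigma>0$. Let $k$ be the largest $j\in\{1,\dots,N\}$ with $|y_j|>\theta$, or $0$ if there is none. If $k=N$, return the exact gradient and put $p(x)=0$.

Suppose $k<N$, and let $P_k$ set the coordinates after $k$ to zero. By construction, $\nabla F_\theta(y)=\nabla F_\theta(P_{k+1}y)$, and this vector is supported on the first $k+1$ coordinates. Define

$$\bar g=UP_k\nabla F_\theta(P_ky)+\theta x,\qquad\pi=|\partial_{k+1}F_\theta(P_ky)|+8\theta,\qquad p(x)=\frac{\pi^2}{\pi^2+\bar\sigma^2}.$$

Since $\|\nabla F_\theta(y)-\nabla F_\theta(P_ky)\|\le8\theta$, we have

$$\|\nabla\Psi(x)-\bar g\|\le\pi\le\|\nabla\Psi(x)\|+17\theta\le2\|\nabla\Psi(x)\|.$$

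The last inequality uses (13) and $17\theta\le e_0$. The oracle draws $Z\sim\mathrm{Bernoulli}(p(x))$ and returns

$$\bar g+\frac Z{p(x)}\big(\nabla\Psi(x)-\bar g\big).$$

It is unbiased, with variance at most $\pi^2(1-p)/p=\bar\sigma^2$. Call $Z=1$ a *success*. For every $x$,

$$p(x)\le4\|\nabla\Psi(x)\|^2/\bar\sigma^2.\tag{14}$$

*Step 3: random rotation.* Draw $U$ uniformly. Consider a simulated run with the same random seeds. Let $K_t$ be its number of successes before query $t$, truncated at $N$. The simulated oracle computes $k,\bar g,p$ from $P_{K_t}y$ in place of $y$. After a success, it evaluates $\nabla F_\theta$ at $P_{k+1}y$.

The simulated history before query $t$ uses only $U_1,\dots,U_{K_t}$. Given this history, each later column is uniform on the unit sphere of their orthogonal complement. Call the run *bad* if $\|x_t\|\le B$ and $|\langle U_j,x_t\rangle|>\theta$ for some $t<T$ and $j>K_t$. Chebyshev's inequality bounds the probability of this by $TNB^2/(\theta^2(n-N))$, which is at most $\frac14$ for large $n$.

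If the run is not bad, the true and simulated runs agree through the first query point of norm greater than $B$, or throughout if there is none. Hence, with probability at least $\frac34$, the true run has one of the following properties:

- some query has norm greater than $B$;
- every query has $|y_N|\le\theta$;
- there are at least $N$ successes.

Put $Y=\sum_{t<T}\|\nabla\Psi(x_t)\|^2$. Each of the first two properties implies $Y\ge Te_0^2$. Either their union has probability at least $\frac14$, or the third has probability at least $\frac12$. In the latter case, (14) gives $N/2\le\mathbb E\sum_tp(x_t)\le4\,\mathbb EY/\bar\sigma^2$. Therefore

$$\mathbb EY\ge\min\{Te_0^2/4,\ N\bar\sigma^2/8\}.$$

Some fixed $U$ also satisfies this bound.

*Step 4: scaling.* Set

$$N_0=\frac{(L\mu)^{1/4}\sqrt{\Delta T}}\sigma,\qquad N=\lceil\max\{N_0,1/\kappa\}\rceil,\qquad\ell^2=\frac{6\Delta}{\mu N}.$$

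Take $f(x)=\frac{L\ell^2}9\Psi(x/\ell)$ and $\bar\sigma=9\sigma/(L\ell)$, and multiply the oracle answer at $x/\ell$ by $L\ell/9$. Since $\Psi(0)\le\frac32\kappa N$, Assumption 1 holds. Step 3 gives

$$\mathcal G_T\ge\min\Big\{\frac{\sqrt{L\mu}\,\Delta}{2160000\,N},\ \frac{N\sigma^2}{8T}\Big\}.$$

The claim follows from $N_0\le N\le2\max\{N_0,1/\kappa\}$. ∎

*Proof of Theorem 3(ii).* Put $r^2=\min\{L\eta\sigma^2/2,\epsilon^2\}$ and $h^2=\epsilon^2-r^2$, with $r,h\ge0$. For $(s,u)\in\mathbb R\times\mathbb R^2$, let $f(s,u)=\phi(s)+\frac L2\|u\|^2$. Here $\phi(s)=Ls^2/2$ for $|s|\le h/L$, and $\phi(s)=h|s|-h^2/(2L)$ otherwise. This function is convex and $L$-smooth. The noise acts on $u$ only. It has norm $\sigma$, is perpendicular to $u$, and has a uniformly random sign.

Start at $s_0=h/L+\eta hT$ and $\|u_0\|=r/L$. Then $\phi'(s_t)=h$ for all $t<T$. If $L\|u_t\|\ge r$, then

$$L^2\|u_{t+1}\|^2\ge(1-\eta L)^2r^2+L^2\eta^2\sigma^2\ge r^2.$$

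By induction, $\|\nabla f(x_t)\|^2\ge h^2+r^2=\epsilon^2$ for all $t<T$.

Finally, $\eta h^2=\eta(\epsilon^2-L\eta\sigma^2/2)_+\le\epsilon^4/(2L\sigma^2)$. The hypothesis on $T$ then gives

$$f(x_0)-\inf f=\frac{\epsilon^2}{2L}+\eta h^2T\le\Delta.\qquad∎$$
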